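# A Short Proof That Flow Decomposition with Three Flow Values Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hartman, Hassidim, Kaplan, Raz and Segalov showed that, for some constant β > 1, it is NP-hard to decompose a flow into at most β times the minimum number of paths, even if every arc carries 1, 2 or 4 units. Their argument is a reduction from satisfiability with variable and clause gadgets.**

**We give a short and complete proof by a reduction from vertex cover. From a graph we build an acyclic flow whose smallest decomposition has one path for each arc leaving the source, plus one path for each vertex of a minimum cover. This identity gives both NP-hardness and hardness of approximation. The same proof works for the flow values 1, b, c, for any fixed integers 1 < b < c.**

**We also observe that a known rounding argument shortens the proof of their bicriteria approximation. It routes all but an η-fraction of the flow on O(1/η) times the optimal number of paths.**

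## I. INTRODUCTION

A flow is usually computed arc by arc, but traffic is sent along paths, and each path has to be installed and maintained. It is therefore natural to ask for the smallest number of source-sink paths that carry a given flow. We denote this number by OPT.

Computing OPT is strongly NP-hard, by a reduction from 3-partition [2]. That reduction needs many distinct flow values. Hartman et al. [1] showed that the difficulty remains when the only values are 1, 2 and 4, and that such flows admit no polynomial time approximation scheme unless P = NP. Our goal is a simple proof of this theorem.

### A. Our Results

The reduction of [1] represents a variable by two competing routes, a distribution node, and bundles of parallel arcs. The routes then feed clause gadgets. The published version proves one direction of this reduction, omits the converse for lack of space, and obtains hardness of approximation by pointing to a variation of the argument.

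We use a single path of flow 4 for each vertex of a graph H. A decomposition can keep this path whole, or pay for one extra path and split it. Splitting frees capacity for the edges incident to the vertex. If both endpoints of an edge are kept whole, then the flow of the edge must split instead. This leads to the identity

$$OPT = D + \tau(H),$$

where D is the number of arcs leaving the source and τ(H) is the size of a minimum vertex cover. There are no truth assignments to keep consistent, and the converse direction only requires following one path for two arcs.

Theorems VI.1 and VI.2 of [1] follow in full (Section IV). The proof applies whether path values are real or are required to be integers. It also covers the flow values 1, 2, 3.

For completeness, we treat the approximation algorithm of [1] as well (Section III). For every 0 < η < 1 we route a (1 − η)-fraction of the flow on at most ⌈(1/η − 1)·OPT⌉ paths, where the bound in [1] is O(OPT/η²). The two sections are independent.

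### B. Related work

The closest work is [1], and we borrow three ideas from it. An arc of flow 4 can hold either one path of value 4 or two paths of value 2. Parallel arcs of flow 1 conserve flow while blocking paths of value 2. The arcs leaving the source give a lower bound on the number of paths, as they already do in Vatinlen et al. [2]. Our contribution is the vertex cover construction, in which the choice being encoded is exactly the extra path being counted.

Hartman et al. also give a polynomial algorithm for two flow values when one divides the other. Carvalho Neto et al. [3] handle any two values in acyclic networks.

Kloster et al. [4] reduce exact hitting set to a different problem, in which the paths are prescribed and only their values are sought. Grigorjew et al. [5] prove hardness for networks of small width. Both [5] and Cáceres et al. [6] refer to [1] for hardness with three values and for hardness of approximation. We know of no other proof of the theorem.

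The idea of Section III is not new. Baier, Köhler and Skutella [7] showed that k paths of equal value can carry at least half as much flow as any k paths. Banner and Orda [8] used rounding to trade additional paths for lower congestion. We apply this kind of rounding to an optimal decomposition.

## II. PRELIMINARIES

A *flow* f assigns a positive rational number f(e) to each of the m arcs of a directed graph. At every node other than the source s and the sink t, inflow equals outflow. The *value* F > 0 of f is the net outflow of s. As in [1], parallel arcs are allowed. Subdividing them removes them without changing the problem.

A *flow-path* is a path from s to t with a positive real value. A collection of flow-paths *fits* in f if, for every arc e, the values of the paths through e sum to at most f(e). If the sum equals f(e), the arc is *saturated*. A *decomposition* is a collection that fits in f and has total value F.

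We use two textbook facts [9]. First, a network with integer capacities has an integral maximum flow, which can be found in polynomial time. Second, every flow has a decomposition into at most m paths, and an integral flow has a decomposition into F paths of value 1.

A *vertex cover* of an undirected graph H is a set of vertices that meets every edge. Deciding whether τ(H) ≤ k is NP-complete [10]. For hardness of approximation we start from the following standard result, which takes the place of the MAX-3-SAT variant invoked in [1].

**Theorem II.1** (Alimonti and Kann [11])**.** *There is a constant γ > 0 such that, given a graph H of maximum degree at most 3, it is NP-hard to find a vertex cover of size at most (1 + γ)τ(H).*

## III. BI-CRITERIA APPROXIMATION

Fix a rational 0 < η < 1. For k = 1, 2, …, m, let

$$\lambda=\frac{\eta F}{k},\qquad q=\left\lceil \Big(\frac1\eta-1\Big)k\right\rceil .$$

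Give each arc e the capacity ⌊f(e)/λ⌋, and test whether this network has a flow of value at least q. At the first success, take q unit paths from an integral maximum flow, and output them with value λ each.

**Lemma III.1.** *The test succeeds for k = OPT.*

*Proof:* Let w₁, …, w_k be the values in an optimal decomposition, and send ⌊w_i/λ⌋ units along the ith path. The load on an arc e is an integer no larger than f(e)/λ, so the capacities are respected. The total sent is an integer no smaller than F/λ − k = (1/η − 1)k, so it is at least q. ∎

**Theorem III.2.** *In time polynomial in the input size and 1/η, the algorithm finds at most ⌈(1/η − 1)·OPT⌉ paths of equal value that fit in f and route at least (1 − η)F.*

*Proof:* Since OPT ≤ m, Lemma III.1 shows that the algorithm stops at some k ≤ OPT, after at most m maximum flow computations. Its q paths fit in f and route qλ ≥ (1 − η)F. ∎

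With η = 1/2 we route half of the flow on OPT paths, where Theorem V.2 of [1] routes a third.

Theorem V.5 of [1] has parameters 0 < ε < 1 and 0 < δ ≤ 1. To recover its bounds, take η = (ε + δ)/(1 + δ). We then route at least (1 − ε)F/(1 + δ), and the number of paths is within the bound of [1] because

$$\frac1\eta-1=\frac{1-\varepsilon}{\varepsilon+\delta}\le\frac{1-\varepsilon}{(1+\delta)\varepsilon\delta}.$$

That theorem also prescribes a specific common value for the paths, which we do not reproduce. The prescription cannot be met for all δ. For a single arc of flow 1, with δ = 3/5 and ε = 1/100, the prescribed value is 3/5. Only one such path fits, and 3/5 < (1 − ε)/(1 + δ).

## IV. HARDNESS RESULTS

We now prove the main result, starting with its exact version.

**Theorem IV.1.** *Given an integer k and a flow with arc values in {1, 2, 4}, deciding whether the flow has a decomposition into at most k paths is NP-complete. This holds even for acyclic flows.*

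*Proof:* The problem is in NP. If k ≥ F the answer is yes. Otherwise k < F ≤ 4m, so we can guess the paths and find their values by linear programming.

For hardness, let H be a graph with vertices 1, …, N, with M edges, and without isolated vertices. Let d(v) be the degree of v. We build a flow f from three kinds of pieces, shown in Figure 1.

1) For each vertex v, the *line of v* is a path s, v₀, v₁, …, v_{2d(v)}, t with flow 4 on every arc. We assign its d(v) nodes of odd index to the d(v) edges incident to v, one to each. We write v(e) for the node assigned to e.

2) Each node v_{2i} of even index gets two parallel arcs of flow 1 from s, and an arc of flow 2 to t, called its *exit*.

3) For each edge e = {u, v} with u < v, the *line of e* consists of the arcs s → u(e) and u(e) → v(e), each of flow 2, followed by two parallel arcs of flow 1 from v(e) to t.

$$
\begin{array}{ll}
\text{line of } v: & s\xrightarrow{\;4\;}v_0\xrightarrow{\;4\;}v_1\xrightarrow{\;4\;}\cdots\xrightarrow{\;4\;}v_{2d(v)}\xrightarrow{\;4\;}t\\[4pt]
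\text{even node}: & s\overset{1,\,1}{\rightrightarrows}v_{2i}\xrightarrow{\;2\;}t\\[4pt]
\text{line of } e: & s\xrightarrow{\;2\;}u(e)\xrightarrow{\;2\;}v(e)\overset{1,\,1}{\rightrightarrows}t
\end{array}
$$

*Fig. 1. The pieces of f. They share nodes but not arcs.*

Each piece is a flow, so their union f is a flow. It is acyclic, since every arc between two vertex lines goes from the smaller vertex to the larger one. No arc enters s, and the number of arcs leaving s is

$$D=N+M+2(2M+N)=3N+5M.$$

We claim that

$$OPT=D+\tau(H).\tag{1}$$

This proves the theorem, since τ(H) ≤ k then holds exactly when OPT ≤ D + k.

*From a cover to a decomposition.* Given a vertex cover S, take the following paths.

- For each v ∉ S, take a path of value 4 along the line of v.
- For each v ∈ S, take a path of value 2 along the line of v, and the path s → v₀ → t of value 2.
- For each edge e, choose an endpoint v ∈ S. Take a path of value 2 that follows the line of e up to v(e), moves one arc along the line of v, and uses the exit there.

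These paths fit in f. They use no arc of flow 1, and they use each arc of flow 2 at most once. The line of a vertex outside S carries only its own path. On the line of a vertex in S, each arc carries the path that runs along the whole line and at most one other path, both of value 2.

These N + M + |S| paths saturate the first arcs of all N + M lines. What remains is an integral flow that leaves s only through the other D − N − M arcs, each of flow 1. It decomposes into D − N − M unit paths, for a total of D + |S| paths.

*From a decomposition to a cover.* Consider any decomposition, and let k be its number of paths. It saturates all D arcs leaving s, and each path uses exactly one of them. Call a line *split* if at least two paths use its first arc. Then at most k − D lines are split.

Let S contain every vertex whose line is split, and one endpoint of every edge whose line is split. Then |S| ≤ k − D.

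Suppose that S misses an edge e = {u, v}, with u < v. Then the lines of u, v and e are all unsplit. The single path that starts on the line of u has value 4, so it can use only arcs of flow 4. It therefore follows the whole line of u and saturates it. The same holds for v.

The single path that starts on the line of e has value 2, and it cannot use these two saturated lines. From u(e) it must therefore continue to v(e). There the only arcs left have flow 1, a contradiction.

Hence S is a vertex cover, and (1) follows. ∎

The last step turns any decomposition into k paths into a cover of size at most k − D, in polynomial time. So the same reduction gives hardness of approximation.

**Theorem IV.2.** *There is a constant ε > 0 such that, for flows with arc values in {1, 2, 4}, it is NP-hard to find a decomposition into at most (1 + ε)·OPT paths. This holds even for acyclic flows.*

*Proof:* Let H have maximum degree at most 3, delete its isolated vertices, and write τ = τ(H). Then N ≤ 2M and M ≤ 3τ, so D ≤ 33τ. By (1), a decomposition of f into at most (1 + ε)·OPT paths yields a cover of size at most

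$$(1+\varepsilon)(D+\tau)-D\le(1+34\varepsilon)\,\tau .$$

Take ε = γ/34 and apply Theorem II.1. ∎

The decomposition built from a cover has integer values, while the converse allows arbitrary positive values. Both theorems therefore also hold when path values must be integers. Nor do the particular numbers 2 and 4 matter.

**Theorem IV.3.** *For any fixed integers 1 < b < c, Theorems IV.1 and IV.2 hold with {1, b, c} in place of {1, 2, 4}, with ε depending on b.*

*Proof:* Replace the values 2 and 4 by b and c, and replace each pair of parallel unit arcs by b such arcs. For v ∈ S, the path along the whole line of v now gets value c − b, so it again leaves room for one path of value b on each arc. The rest of the proof of (1) is unchanged, with

$$D=N+M+b(2M+N).$$

For maximum degree at most 3 this gives D ≤ (12b + 9)τ, so we can take ε = γ/(12b + 10). Membership in NP follows as before, using F ≤ cm. ∎
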